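# Filtered Momentum Accelerates the Triangularized Orthogonalization-free Method Globally to the Lanczos Rate, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triangularized orthogonalization-free method (TriOFM) computes the $p$ lowest eigenvectors of a symmetric $n\times n$ matrix $A$ by following a non-conservative cubic vector field. We prove that a momentum scheme driven by this field, for a scaled and shifted copy of $A$, converges globally at the Lanczos rate up to logarithmic factors. The inputs are a bound $\rho\ge\|A\|$, a resolution $\gamma\le\rho$ and tolerances $\varepsilon,\delta$. From a normalized Gaussian start, in exact arithmetic and with probability $1-\delta$, the scheme reaches residual $\gamma$ in $O(L^7\sqrt{\rho/\gamma}+L^9)$ iterations, where $L=O(\log(2n\rho/\gamma\varepsilon\delta))$. Every wanted eigenvector whose eigenvalue is $\gamma$-separated is then accurate to $\varepsilon$. The count does not depend on $p$. The scheme evaluates the field once per iteration and keeps $O(L^3)$ momentum buffers. It uses no orthogonalization and no Rayleigh–Ritz step.

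## 1. Introduction

Low-lying eigenvectors of very large symmetric matrices are needed throughout electronic structure theory. In full configuration interaction and linear-scaling density functional theory, orthogonalizing the iterates is a serious cost, and rotating them destroys sparsity. Gao, Li and Lu introduced TriOFM to avoid both operations [1]. All columns are updated together, each column interacts only with earlier ones, and the limits are individual eigenvectors.

The same authors proved that TriOFM converges from almost every point of a bounded domain [2]. Their stepsize is of order $4^{-p}/\|A\|$, and they did not expect a global rate to be provable. Their local bound [1] is proportional to $\|A\|/\gamma$, where $\gamma$ is the eigengap, whereas the Lanczos method needs about $\sqrt{\|A\|/\gamma}$ steps. In computations they accelerate TriOFM with momentum and conjugate gradient directions.

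This raises the question of whether giving up orthogonalization costs speed. We show that, with a suitable momentum, it costs at most logarithmic factors in the number of matrix-vector products.

### 1.1. Related Work

Triangular eigenvector updates go back at least to Sanger's rule [3]. Recent relatives include EigenGame [4], parallel deflation [5] and nested orbital minimization [6]. The guarantees in [2, 4, 5] proceed column by column: the estimate for column $k$ starts once the earlier columns are accurate. The quantitative bounds therefore accumulate over the columns.

Square-root dependence on the gap is known for block Krylov methods [7], sequential deflation [8] and orthogonal iteration with momentum [9, 10]. All of these orthogonalize. The accelerated Grassmann method of [11] keeps orthonormal iterates and needs a start close to the solution. Heavy-ball momentum from a random start is studied in [12] for rank-one problems. We know of no global accelerated bound for a method driven by the TriOFM field.

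Our scheme modifies Polyak's heavy ball [13]. The view of momentum as a time integrator with a large step is developed in [14, 15], and several momentum buffers are used in [16]. Explicit multistep methods with long stability intervals appear in [17, 18]. For linear flows, Chebyshev polynomials give a quadratic speedup [19]. We also use the classical link between the QR algorithm and the Toda flow [20, 21].

### 1.2. Our Contributions

Theorem 3.7 bounds the iteration count from any start of norm at most one whose leading minors, in the eigenbasis, are nonzero. The start enters only through a logarithm. Repeated eigenvalues are allowed. A column whose own eigenvalue is separated converges even if earlier columns lie in unresolved clusters.

The number of matrix-vector products matches the lower bound of [22] up to logarithmic factors. On an explicit example, it is almost quadratically smaller than for any polynomially filtered orthogonal iteration without Rayleigh–Ritz steps.

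The proof uses no induction over columns. It rests on two facts.

1. At time $\tau$, the continuous TriOFM flow varies only on the time scale $\tau/L^2$. In a moving frame its Jacobian is a fixed positive semidefinite operator, up to $O(L^2/\tau)$. This remains true near unstable fixed points.
2. A momentum scheme can follow any such trajectory to time $T$, with exponentially small error, in about $\sqrt T$ steps.

The result has limits. It concerns the momentum defined in Section 2, and does not cover the single-buffer or conjugate gradient variants of [1]. The horizon is fixed in advance from the inputs. The constants and powers of $L$ are not optimized, and we make no claim about practical running times.

### 1.3. Organization

Section 2 recalls TriOFM and defines the scheme. Section 3 states four lemmas and derives the main theorem. Section 4 proves three of the lemmas, and Section 5 gives lower bounds. The boundedness lemma and the Gaussian estimate are proved in the appendices.

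## 2. TriOFM Revisit

| Notation | Explanation |
|---|---|
| $\lambda_1\le\dots\le\lambda_n$, $\Lambda$ | Eigenvalues of $A$ and their diagonal matrix |
| $U=(u_1,\dots,u_n)$ | A fixed orthonormal eigenbasis |
| $M_k$, $M_{[k]}$ | First $k$ columns, and leading $k\times k$ block, of $M$ |
| $X^{(t)}$, $x_k^{(t)}$ | The $n\times p$ iterate and its $k$-th column |
| $\operatorname{triu}$, $\operatorname{diag}$ | Upper triangular part and diagonal part |
| $\operatorname{striu}$, $\operatorname{stril}$ | Strictly upper and strictly lower parts |
| $\Vert\cdot\Vert$, $s_{\min}$ | Operator norm and smallest singular value |
| $C$ | An absolute constant, which may change between lines |

Let $\rho\ge\|A\|$, and let $L$ be the logarithmic parameter of Assumption 3.1. We apply TriOFM to
$$\hat A=\sigma A/\rho-I,\qquad \sigma=L^{-3}.$$
This matrix has the eigenvectors of $A$, and its eigenvalues satisfy $|\hat\lambda_j+1|\le\sigma$. The TriOFM direction is
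$$g(X)=\hat AX+X\operatorname{triu}(X^\top X).\tag{2.1}$$
The original iteration is $X^{(t+1)}=X^{(t)}-\alpha g(X^{(t)})$. For simple eigenvalues, its stable fixed points have columns $\pm(-\hat\lambda_k)^{1/2}u_k$ [1, Theorem 3.1].

We keep $g$ unchanged and add momentum. Start with $X^{(t)}=X^{(0)}$ and $W_j^{(t)}=0$ for $t\le0$. For $0\le t<N$, set
$$
\begin{aligned}
W_0^{(t)}&=X^{(t)}-X^{(t-1)},\\
W_j^{(t)}&=(1-a)W_j^{(t-1)}+W_{j-1}^{(t)}-W_{j-1}^{(t-1)},\qquad j=1,\dots,m,\\
X^{(t+1)}&=X^{(t)}+(1-b)W_0^{(t)}-\alpha_t\,g(X^{(t)})+\sum_{j=1}^m\omega_jW_j^{(t)}.
\end{aligned}\tag{2.2}
$$
Without the last sum, this is the heavy ball. Each $W_j$ is a high-pass filtered copy of $W_{j-1}$.

The coefficients are determined by a time $T\ge2$, the order $m$, and an absolute constant $K$. Put $\vartheta=\log(1+T)$ and
$$N=\Big\lceil 2K^2m^3+2K\sqrt{m^3\vartheta(1+T)}\Big\rceil,\qquad a=\frac{Km^2}{N},\qquad b=Kma,\tag{2.3}$$
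$$\omega_j=a\Big(1-b\int_0^1(1-u)(1-au)^{j-1}\,du\Big).\tag{2.4}$$
Let $\psi(s)=e^{1-1/s}$ for $s>0$ and $\psi(s)=0$ for $s\le0$. The clock and the stepsize are
$$\tau(t)=e^{\vartheta\psi(t/N)}-1,\qquad \alpha_t=b\,\dot\tau(t).\tag{2.5}$$
In particular $\tau(0)=0$ and $\tau(N)=T$.

An iteration costs one product with $A$ per column and $O(np^2+mnp)$ further operations. The storage is $O(mnp)$. As in TriOFM, column $k$ never reads a later column.

## 3. Global Convergence Analysis

We begin with the intuition. Let $X(\tau)$ solve the TriOFM flow
$$X'=-g(X),\qquad X(0)=X^{(0)}.\tag{3.1}$$
The cubic term multiplies $X$ on the right by a triangular matrix. Hence the first $k$ columns of $X(\tau)$ span the range of $e^{-\tau\hat A}X_k^{(0)}$, for all $k$ at once. In the flow, no column waits for another.

The heavy ball behaves like $\ddot X+b\dot X+\alpha_tg(X)=0$. With $\alpha_t=b\dot\tau$, this is (3.1) on the clock $\tau(t)$, plus the inertial term $\ddot X$. Inertia keeps the scheme stable when one step advances the clock by $\alpha_t/b\gg1$.

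Inertia also moves the iterate off the trajectory. This matters, because a random start is polynomially close to the set of starts that end at unstable points. The buffers in (2.2) cancel the inertial term to order $m$ on slowly varying sequences. On general sequences they are weaker than the friction, so stability is preserved.

**Assumption 3.1.** The start satisfies $\|X^{(0)}\|\le1$ and
$$\chi:=\min_{1\le k\le p}s_{\min}\big(U_k^\top X_k^{(0)}\big)>0.$$
We are given $\gamma\in(0,\rho]$ and $\varepsilon\in(0,1]$, and
$$L\ge\max\Big\{L_0,\ \log_2\frac{4n\rho}{\chi\gamma\varepsilon}\Big\},\qquad T=100L^4\rho/\gamma,$$
where $L_0$ is a sufficiently large absolute constant.

The condition $\chi>0$ excludes a set of measure zero. The next definition lists what the momentum scheme needs from a trajectory.

**Definition 3.2.** Let $g$ be a $C^1$ vector field on a Euclidean space with norm $|\cdot|$, and let $\ell,B\ge1$. A solution of $x'=-g(x)$ on $[0,\infty)$ is *$(\ell,B)$-regular* if there are a symmetric operator $0\preceq J_0\preceq3I$ and a $C^2$ family of invertible operators $S(\tau)$ such that the following hold for every $\tau\ge0$.

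- **(R1)** $x$ extends holomorphically to the disc $|z-\tau|<(1+\tau)/\ell$, and $|x(z)|\le B$ there.
- **(R2)** $\|S\|,\|S^{-1}\|\le3$, and
$$\|S'\|\le\frac{\ell}{1+\tau},\qquad\|S''\|\le\frac{\ell^2}{(1+\tau)^2},\qquad\|Dg(x(\tau))-SJ_0S^{-1}\|\le\frac{\ell}{1+\tau}.$$
- **(R3)** $|g(x(\tau)+\eta)-g(x(\tau))-Dg(x(\tau))\eta|\le B|\eta|^2$ whenever $|\eta|\le1$.

The first three lemmas concern the flow (3.1) under Assumption 3.1. The fourth does not use the form of $g$.

**Lemma 3.3.** *The flow exists for all $\tau\ge0$, and $\|X(\tau)\|\le2$. For $\tau\ge5L$, we have $\|X(\tau)^\top X(\tau)-I\|\le7\sigma$.*

**Lemma 3.4.** *The matrix $X=X(T)$ satisfies $\|AX-X\Lambda_{[p]}\|\le\gamma/2$. It also satisfies (ii) and (iii) of Theorem 3.7 with $\varepsilon/2$ in place of $\varepsilon$.*

**Lemma 3.5.** *In the Frobenius norm, the flow is $(CL^2,\,7\sqrt p)$-regular.*

**Lemma 3.6.** *There is an absolute constant $K$ with the following property. Let $x$ be an $(\ell,B)$-regular solution, let $T\ge2$, and let $m\ge K(\ell\vartheta+\log B)$. Then the scheme (2.2)–(2.5), started at $x(0)$, satisfies*
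$$|x^{(t)}-x(\tau(t))|\le e^{-m/2}\qquad(0\le t\le N).$$

**Theorem 3.7.** *There is an absolute constant $K_1$ such that the following holds. Under Assumption 3.1, run (2.2) with $m=\lceil K_1L^3\rceil$. Then*
$$N\le C\big(L^7\sqrt{\rho/\gamma}+L^9\big),$$
*and $X=X^{(N)}$ has these properties.*

*(i) With no assumption on the gaps, $\|AX-X\Lambda_{[p]}\|\le\gamma$ and $\|X^\top X-I\|\le8L^{-3}$.*

*(ii) If $k\le p$ and $\lambda_{k+1}-\lambda_k\ge\gamma$, then $\|(I-U_kU_k^\top)X_k\|\le\varepsilon$.*

*(iii) If $k\le p$ and $|\lambda_j-\lambda_k|\ge\gamma$ for all $j\ne k$, then $\min_\pm\|x_k\pm(-\hat\lambda_k)^{1/2}u_k\|\le\varepsilon$.*

*Proof.* Since $\rho/\gamma\le2^L$ and $L\ge L_0$, we have $\vartheta\le L$. By Lemma 3.5, a large enough $K_1$ makes $m\ge K(\ell\vartheta+\log B)$. Lemma 3.6 then gives
$$\|X^{(N)}-X(T)\|_F\le e^{-m/2}\le e^{-10L}.$$
The right side is at most $\min\{\gamma/4\rho,\ \varepsilon/2,\ \sigma/5\}$. So (i)–(iii) follow from Lemmas 3.3 and 3.4. The bound on $N$ follows from (2.3), because $m^3\vartheta(1+T)\le CL^{14}\rho/\gamma$. ∎

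**Corollary 3.8.** *Let $X^{(0)}=G/\|G\|_F$, where $G$ has independent standard normal entries, and let $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\chi\ge(\delta/2n)^4$. On this event, Theorem 3.7 applies with $L=O(\log(2n\rho/\gamma\varepsilon\delta))$.*

## 4. Proofs of Lemmas

In Sections 4.1–4.3 we take $U=I$ and drop the hats. Thus $\Lambda$ is the diagonal matrix $\hat A$, and $\|\Lambda+I\|\le\sigma$. Put
$$D=(-\Lambda_{[p]})^{1/2}=\operatorname{diag}(d_1,\dots,d_p).$$

We use a standard bound on triangular truncation. Dyadic splitting writes $\operatorname{striu}M$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $M$ in disjoint rows and columns. Since $L\ge2+\log_2n$, the maps $\operatorname{striu}$, $\operatorname{stril}$, $\operatorname{triu}$ and $\operatorname{striu}+\frac12\operatorname{diag}$ have norm at most $L$ with respect to $\|\cdot\|$. This holds for complex matrices too.

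### 4.1. A moving frame

Write $Y=X^{(0)}$. Its leading minors are nonzero, so $Y=Z_pR_0$. Here $R_0$ is upper triangular, and $Z$ is $n\times n$ unit lower triangular with last columns $e_{p+1},\dots,e_n$. Sign changes of columns commute with $g$, so we may assume that $R_0$ has a positive diagonal.

For $k\le p$, column $k$ of $Z$ is $Y_kY_{[k]}^{-1}e_k$. With $i=\min(j-1,p)$, row $j$ of $Z^{-1}$ is $e_j^\top-(e_j^\top Y_iY_{[i]}^{-1},\,0)$. Hence all entries of $Z$ and $Z^{-1}$ are at most $1/\chi$ in absolute value.

Take the QR factorization
$$Z(\tau):=e^{-\tau\Lambda}Ze^{\tau\Lambda}=O(\tau)\Gamma(\tau),$$
with $\Gamma$ of positive diagonal, and set $F=O^\top\Lambda O-\Lambda$.

**Lemma 4.1.** *For $\tau>0$,*
$$|O_{jk}|\le e^{2L-\tau|\lambda_j-\lambda_k|},\qquad\|F\|\le\min\{18L/\tau,\ 2\sigma\}.$$

*Proof.* For $j\ge i$, the $(j,i)$ entries of $Z(\tau)$ and of $Z(\tau)^{-1}$ are at most $\chi^{-1}e^{-\tau(\lambda_j-\lambda_i)}$. So $\|\Gamma\|,\|\Gamma^{-1}\|\le n/\chi$. Use $O=Z(\tau)\Gamma^{-1}$ when $j\ge k$, and $O^\top=\Gamma Z(\tau)^{-1}$ when $j\le k$. In both cases
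$$|O_{jk}|\le(n/\chi)^2e^{-\tau|\lambda_j-\lambda_k|},$$
which gives the first claim.

The bound $\|F\|\le2\sigma$ is clear. For the other, note that $\|F\|=\|\Lambda O-O\Lambda\|$. Let $\Delta=3L/\tau$, and round each $\lambda_j$ down to a multiple $\bar\lambda_j$ of $\Delta$. The rounding changes the commutator by at most $2\Delta$.

In the rounded commutator, the entries with $|\bar\lambda_j-\bar\lambda_k|=\Delta$ form two block diagonals, each of norm at most $\Delta$. Every other nonzero entry has $u=|\lambda_j-\lambda_k|\ge\Delta$. Its size is at most
$$2ue^{2L-\tau u}\le2\Delta e^{-L}\le2\Delta/n.$$
These entries contribute at most $2\Delta$, so $\|F\|\le6\Delta$. ∎

The matrix $O$ is also the orthogonal factor of $e^{-\tau\Lambda}Z$. Differentiating that factorization gives the Toda equations
$$O'=O\Omega,\qquad\Omega=\operatorname{striu}F-\operatorname{stril}F,\qquad F'_{jk}=-|\lambda_j-\lambda_k|F_{jk}+[F,\Omega]_{jk}.\tag{4.1}$$

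We have $X(\tau)=e^{-\tau\Lambda}YM(\tau)$, where $M'=-M\operatorname{triu}(X^\top X)$ and $M(0)=I$. Therefore
$$X=O_pR,$$
with $R$ upper triangular and of positive diagonal. Put
$$\Phi=(\operatorname{diag}F+2\operatorname{striu}F)_{[p]},\qquad\text{so that}\qquad\|\Phi\|\le3L\|F\|.$$
Substitution in (3.1) gives $R'=(D^2-\Phi)R-R\operatorname{triu}(R^\top R)$.

Let $E=R-D$. Since $E$ is upper triangular,
$$\operatorname{triu}(R^\top R)=D^2+D(E+\operatorname{diag}E)+\operatorname{triu}(E^\top E).\tag{4.2}$$
Consequently
$$
\begin{aligned}
E'&=-(E+\operatorname{diag}E)D^2+\mathcal N(E,\Phi),\\
\mathcal N(E,\Phi)&=-\Phi(D+E)-ED(E+\operatorname{diag}E)-(D+E)\operatorname{triu}(E^\top E).
\end{aligned}\tag{4.3}
$$
The linear part has the semigroup
$$E\mapsto\operatorname{striu}(E)e^{-sD^2}+\operatorname{diag}(E)e^{-2sD^2}.$$
On upper triangular matrices its norm is at most $3e^{-\operatorname{Re}s/2}$ for $\operatorname{Re}s\ge0$. For $\|E\|,\|\tilde E\|\le r\le1$, we have
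$$
\begin{aligned}
\|\mathcal N(E,\Phi)\|&\le C(\|\Phi\|+L\|E\|^2),\\
\|\mathcal N(E,\Phi)-\mathcal N(\tilde E,\tilde\Phi)\|&\le C(\|\Phi\|+Lr)\|E-\tilde E\|+C\|\Phi-\tilde\Phi\|.
\end{aligned}\tag{4.4}
$$

**Lemma 4.2.** *For $\tau\ge\tau_0:=5L$, we have $\|E\|\le\min\{15L^{-2},\ CL^2/\tau\}$.*

*Proof.* Let $\Sigma=R^\top R-I$. Lemma 3.3 gives $\|\Sigma\|\le7L^{-3}$, so $4L^2\|\Sigma\|\le1$. The map
$$P\mapsto(\operatorname{striu}+\tfrac12\operatorname{diag})(\Sigma-P^\top P)$$
therefore sends the ball $\|P\|\le2L\|\Sigma\|$ of upper triangular matrices into itself. By Brouwer's theorem it has a fixed point, which satisfies $(I+P)^\top(I+P)=R^\top R$. Uniqueness of the Cholesky factor gives $R=I+P$. Hence $\|E\|\le14L^{-2}+\sigma$.

By (4.4) and Lemma 4.1, it follows that $\|\mathcal N\|\le CL^2/\tau+C\|E\|/L$. For $\tau\ge\tau_0\ge2$, we have
$$\tau e^{-(\tau-\tau_0)/2}\le\tau_0,\qquad\tau\int_{\tau_0}^\tau e^{-(\tau-s)/2}\frac{ds}{s}\le4.$$
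Let $M_*$ be the maximum of $\tau\|E(\tau)\|$ on a bounded interval $[\tau_0,\tau_1]$. Duhamel's formula gives $M_*\le45\tau_0L^{-2}+CL^2+CM_*/L$. Thus $M_*\le CL^2$. ∎

### 4.2. Proof of Lemma 3.4

After scaling, the resolution is $\hat\gamma=\sigma\gamma/\rho$, and $\hat\gamma T=100L$. At time $T$,
$$\|\Lambda X-X\Lambda_{[p]}\|\le\|F\|\|R\|+\|[\Lambda_{[p]},E]\|\le\frac{36L}{T}+2\sigma\frac{CL^2}{T}\le\frac{\hat\gamma}{2}.$$
Multiplying by $\rho/\sigma$ gives the residual bound for $A$.

For (ii), note that $X_k=O_kR_{[k]}$. By Lemma 4.1, the last $n-k$ rows of $X_k$ have norm at most $2ne^{-98L}\le\varepsilon/2$.

For (iii), let $\tau\ge T/2$. Lemma 4.1 gives $\min_\pm\|Oe_k\pm e_k\|\le e^{-40L}$. Hence
$$\|Fe_k\|=\|(\Lambda-\lambda_kI)Oe_k\|\le e^{-40L}.$$
Write $M^\circ$ for $M$ with its $k$-th row and column set to zero, and $M^\perp=M-M^\circ$. Since $F$ is symmetric, $\|\Phi^\perp\|\le4e^{-40L}$.

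The map $M\mapsto M^\perp$ commutes with the linear part of (4.3). Inspection of the three terms of $\mathcal N$ shows that $\mathcal N(E^\circ,\Phi^\circ)^\perp=0$. By (4.4),
$$\|\mathcal N(E,\Phi)^\perp\|\le C\|E^\perp\|/L+Ce^{-40L}.$$
Duhamel's formula and Gronwall's inequality on $[T/2,T]$ give $\|E^\perp(T)\|\le Ce^{-T/8}+Ce^{-40L}$. Finally, $x_k=d_kOe_k+O_pE^\perp e_k$. So $x_k$ lies within $e^{-2L}\le\varepsilon/2$ of $\pm d_ke_k$. ∎

### 4.3. Proof of Lemma 3.5

**Holomorphic extension.** We show that $X$ and $O$ extend to a disc of radius $(1+\tau)/(CL^2)$ around each $\tau\ge0$, with $\|X\|\le4$ and $\|O\|\le2$. This gives (R1).

First let $\tau\le10L$. The equations for $X$ and $O$ are polynomial. On the complex balls $\|X\|\le4$ and $\|O\|\le2$, their right sides have size and Lipschitz constant at most $CL$. Picard iteration gives the radius $1/(CL)$, which suffices.

For later times, fix $\tau_1\ge5L$. Put $h=\tau_1/(900L^2)$, and consider the sector
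$$\mathcal D=\{s\in\mathbb C:\ |s|\le h,\ |\arg s|\le\pi/4\}.$$
The semigroup of the linear part of the equation for $F$ multiplies entries by $e^{-s|\lambda_j-\lambda_k|}$. By the Fourier transform of $e^{-s|u|}$, it equals
$$M\mapsto\frac1\pi\int_{\mathbb R}\frac{s}{s^2+\xi^2}\,e^{i\xi\Lambda}Me^{-i\xi\Lambda}\,d\xi.$$
On $\mathcal D$ we have $|s^2+\xi^2|\ge(|s|^2+\xi^2)/\sqrt2$. So this semigroup has norm at most $\sqrt2$.

We solve the three equations in turn, integrating along rays. We work with functions that are continuous on $\mathcal D$ and holomorphic inside it.

- Let $\phi=\min\{18L/\tau_1,2\sigma\}$, so that $hL\phi\le1/50$. We have $\|[F,\Omega]\|\le4L\|F\|^2$. The Duhamel map for $F(\tau_1+s)$ therefore preserves the ball $\|F\|\le2\phi$, and contracts it by the factor $16\sqrt2\,hL\phi<1/2$.
- Now $\|\Phi\|\le12L^{-2}$ on $\mathcal D$, and $\|E(\tau_1)\|\le15L^{-2}$. The norm of the semigroup in (4.3) has integral at most $9$ along each ray. By (4.4), the Duhamel map for $E$ sends the ball $\|E\|\le L^{-3/2}$ into the ball of radius $CL^{-2}$. Its Lipschitz constant is at most $CL^{-1/2}$, so it is a contraction.
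- The linear equation $O'=O\Omega$ gives $\|O\|\le e^{4hL\phi}\le2$.

By uniqueness, these functions agree with the real solution on $[\tau_1,\tau_1+h]$. Also $\|X\|\le\|O\|\|D+E\|\le4$.

The set $\tau_1+\mathcal D$ contains the disc of radius $h/3$ centered at $\tau_1+h/2$. Every $\tau\ge10L$ is such a center for some $\tau_1\ge\tau/2$. This proves the claim.

**The Jacobian.** We have
$$Dg(X)H=\Lambda H+H\operatorname{triu}(X^\top X)+X\operatorname{triu}(X^\top H+H^\top X).$$
Let $J_*$ be this operator at the $n\times p$ matrix $\binom D0$. Then
$$(J_*H)_{jk}=\begin{cases}(\lambda_j-\lambda_k)H_{jk},&j>k,\\ 2d_k^2H_{kk},&j=k,\\ d_k^2H_{jk}+d_jd_kH_{kj},&j<k.\end{cases}$$
So $J_*$ is a direct sum of blocks of size one and two. For $j<k\le p$, the block acting on $(H_{kj},H_{jk})$ is diagonalized by
$$\begin{pmatrix}1&0\\-\kappa&1\end{pmatrix},\qquad\kappa=\frac{d_jd_k}{2d_k^2-d_j^2}\in(0,2).$$
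Hence $J_*=S_*J_0S_*^{-1}$, with $J_0$ diagonal, $0\preceq J_0\preceq3I$, and $\|S_*\|,\|S_*^{-1}\|\le3$.

Define $S(\tau)H=O(\tau)\,(S_*H)$. Cauchy's estimates for $O$ give the bounds on $S'$ and $S''$ in (R2).

The operator $H\mapsto O^\top Dg(X)(OH)$ is given by the formula for $Dg$, with $\Lambda+F$ in place of $\Lambda$ and $\binom R0$ in place of $X$. Triangular truncation does not increase the Frobenius norm. For $\tau\ge5L$, identity (4.2) and Lemmas 4.1 and 4.2 give
$$\|Dg(X)-SJ_0S^{-1}\|\le\|F\|+C\|E\|+L\|E\|^2\le CL^2/\tau.$$
For $\tau\le5L$, the left side is at most $CL\le CL^2/(1+\tau)$. This proves (R2).

**The remainder.** The Taylor remainder of $g$ is
$$X\operatorname{triu}(H^\top H)+H\operatorname{triu}(X^\top H+H^\top X+H^\top H).$$
For $\|X\|\le2$ and $\|H\|_F\le1$, its Frobenius norm is at most $7\|H\|_F^2$. This is (R3). ∎

### 4.4. Proof of Lemma 3.6

The constants $C$ below do not depend on $K$, which we take large. Put $\beta=1-b$ and $\mu=\ell\vartheta/N$. The hypotheses and (2.3) give
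$$m\ge K,\qquad b\le\tfrac12,\qquad 1/N\le\mu\le b/K,\qquad 0<\omega_j\le a.$$

On $[0,1]$ we have $0\le\psi'\le2$, and hence $\psi(s)\ge2s-1$. With $s=t/N>0$,
$$\ddot\tau=(1+\tau)\,\vartheta\,\psi\,s^{-4}(\vartheta\psi+1-2s)/N^2\ge0.$$
So $\alpha_t$ is nondecreasing, and $\alpha_t\le\alpha_N=b\vartheta(1+T)/N\le1/4$.

Write $\nabla f_t=f_t-f_{t-1}$, and let $z$ denote the forward shift. The last sum in (2.2) is $(\mathcal F\nabla x)_t$, where $\mathcal F$ is the causal convolution with symbol
$$\sum_{j=1}^m\omega_jw^j,\qquad w=\frac{z-1}{z-1+a}.$$
For $|z|=1$, we have $|z-1+a|^2=(1-a)|z-1|^2+a^2$. Thus $|w|^j\le(1-a)^{-m/2}\le2$ for $j\le m$. By Parseval's identity and causality, any sequence vanishing for $t\le0$ satisfies
$$\sum_{t\le k}|(\mathcal Ff)_t|^2\le(2b/K)^2\sum_{t\le k}|f_t|^2.\tag{4.5}$$

#### 4.4.1. Consistency

Let $y(t)=x(\tau(t))$. This function is smooth, it is constant for $t\le0$, and $\alpha_tg(y(t))=-b\dot y(t)$. Its defect in (2.2) is
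$$\varrho_t=\nabla y(t+1)-\beta\nabla y(t)-b\dot y(t)-(\mathcal F\nabla y)_t.\tag{4.6}$$

**Lemma 4.3.** *For $0\le t<N$, we have $|\varrho_t|\le Be^{-m}$.*

*Proof.* **Step 1: derivatives of $y$.** Fix $s\in(0,1]$, and write $\tau=\tau(Ns)$. For complex $s'$ with $|s'-s|\le\min\{s/2,1/m\}$, we have $\operatorname{Re}(1/s')\ge2/(3s)$. Therefore
$$|\psi'(s')|\le q(s):=4e\,s^{-2}e^{-2/(3s)}\le14.$$
Since $\vartheta/m\le1/(K\ell)$,
$$\big|e^{\vartheta\psi(s')}-e^{\vartheta\psi(s)}\big|\le\frac{2q(s)}{K}\cdot\frac{1+\tau}{\ell}.$$
By (R1) and the Schwarz lemma,
$$|y(Ns')-y(Ns)|\le4Bq(s)/K\le Bs^{-2}e^{-2/(3s)}.$$
Cauchy's estimate now gives
$$N^m\Big|\frac{d^my}{dt^m}(Ns)\Big|\le m!\,B\,(m+2/s)^{m+2}e^{-2/(3s)}\le B(Cm^2)^m.$$
The last step maximizes $u^{m+2}e^{-(u-m)/3}$ over $u>0$. So the $m$-th derivative of $y$ is bounded on $(-\infty,N]$ by
$$M:=B(Cm^2/N)^m.$$

**Step 2: the defect vanishes on polynomials.** Apply the right side of (4.6) to the function $e^{\theta t}$, with $\theta$ small and $z=e^\theta$. The result is
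$$e^{\theta t}(1-z^{-1})\Big(z-\beta-b\,\frac{z\log z}{z-1}-\sum_{j=1}^m\omega_jw^j\Big).$$
We have $z-1=aw/(1-w)$, and
$$\frac{z\log z}{z-1}=1+\int_0^1\frac{(1-u)(z-1)}{1+u(z-1)}\,du=1+\int_0^1\frac{(1-u)\,aw}{1-(1-au)w}\,du.$$
By (2.4), the first three terms in the bracket therefore sum to $\sum_{j\ge1}\omega_jw^j$. So the expression is $O(\theta^{m+2})$. The kernel of $\mathcal F$ decays exponentially, so we may differentiate at $\theta=0$. This shows that (4.6) annihilates polynomials of degree at most $m+1$.

**Step 3: the Taylor remainder.** Subtract from $y$ its Taylor polynomial of degree $m-1$ at $t$. The remainder has zero derivative at $t$. At the point $t+i$ it is at most
$$M|i|^m/m!\le M(2/a)^me^{a|i|/2}.$$
Give convolution kernels the submultiplicative norm $\sum_i|h_i|e^{a|i|/2}$. Since $w=1-a\sum_{i\ge1}(1-a)^{i-1}z^{-i}$, the norm of $w$ is
$$1+\frac{a}{e^{-a/2}-1+a}\le3.$$
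The terms of (4.6) other than $b\dot y$ thus have total norm at most $C3^m$. Hence
$$|\varrho_t|\le CM(6/a)^m\le CB(C/K)^m\le Be^{-m}.\qquad∎$$

#### 4.4.2. Stability

The error $\eta_t=x^{(t)}-y(t)$ vanishes for $t\le0$. It satisfies
$$\nabla\eta_{t+1}-\beta\nabla\eta_t+\alpha_tDg(y(t))\eta_t=(\mathcal F\nabla\eta)_t+r_t.\tag{4.7}$$
By Lemma 4.3 and (R3),
$$|r_t|\le Be^{-m}+B|\eta_t|^2\qquad\text{whenever }|\eta_t|\le1.\tag{4.8}$$

**Lemma 4.4.** *For $0\le k<N$, we have $|\eta_{k+1}|\le CN^4e^{C\ell\vartheta}\max_{0\le t\le k}|r_t|$.*

*Proof.* **Step 1: change of frame.** Let $S_t=S(\tau(t))$. By (R2) and the chain rule,
$$\|\nabla S_t\|\le2\mu,\qquad\|\nabla^2S_t\|\le C\mu^2,\qquad\alpha_t\|Dg(y(t))-S_tJ_0S_t^{-1}\|\le2b\mu.$$
Put $\eta_t=S_t\xi_t$ and $v_t=\nabla\xi_t$. Then $\nabla\eta_t=S_{t-1}v_t+(\nabla S_t)\xi_t$, and
$$\nabla\eta_{t+1}-\beta\nabla\eta_t=S_{t+1}v_{t+1}-\beta S_{t-1}v_t+(\nabla S_{t+1}-\beta\nabla S_t)\xi_t.$$
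The last operator has norm at most $Cb\mu$.

Let $H_t=\alpha_tJ_0+b\mu I$, so that $b\mu I\preceq H_t\preceq I$. Equation (4.7) becomes
$$v_{t+1}-\beta v_t+H_t\xi_t=f_t,\tag{4.9}$$
where
$$|f_t|\le C\big(\mu|v_{t+1}|+\mu|v_t|+b\mu|\xi_t|+|(\mathcal F\nabla\eta)_t|+|r_t|\big).$$
Using (4.5) and $\mu\le b/K$, we obtain
$$\sum_{t\le k}|f_t|^2\le\frac{Cb^2}{K^2}\sum_{t\le k+1}|v_t|^2+Cb^2\mu^2\sum_{t\le k}|\xi_t|^2+C\sum_{t\le k}|r_t|^2.\tag{4.10}$$

**Step 2: energy.** Write $|u|_H^2=\langle u,Hu\rangle$, and define
$$\mathcal E_t(H)=|v_t|^2-\tfrac12|v_t|_H^2+\tfrac12|\xi_t|_H^2+\tfrac\beta2|\xi_{t-1}|_H^2.$$
Pair (4.9) with $v_{t+1}+\beta v_t$. This gives the identity
$$\mathcal E_{t+1}(H_t)-\mathcal E_t(H_t)=\langle f_t,v_{t+1}+\beta v_t\rangle-(1-\beta^2)|v_t|^2+\tfrac b2|v_t|_{H_t}^2.$$
Since $1-\beta^2\ge3b/2$, the right side is at most
$$-b|v_t|^2+\tfrac b8\big(|v_{t+1}|^2+|v_t|^2\big)+\tfrac4b|f_t|^2.$$

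Set $\mathcal E_t=\mathcal E_t(H_{t-1})$. Then $\mathcal E_0=0$ and $\mathcal E_t\ge\frac12|v_t|^2+\frac12b\mu|\xi_t|^2$. Define $\nu_t\ge0$ by
$$1+\nu_t=\frac{3\alpha_t+b\mu}{3\alpha_{t-1}+b\mu}.$$
We have $H_{t-1}\preceq H_t\preceq(1+\nu_t)H_{t-1}$, and so $\mathcal E_t(H_t)\le(1+\nu_t)\mathcal E_t$. The product telescopes, giving $\prod_{t\le k}(1+\nu_t)\le1/(b\mu)$.

**Step 3: summation.** Sum over $0\le t\le k$ and insert (4.10). For large $K$, the friction absorbs all velocity terms except $\frac b2|v_{k+1}|^2$, which is at most $\frac12\mathcal E_{k+1}$. Therefore
$$\mathcal E_{k+1}\le\sum_{t\le k}(2\nu_t+C\mu)\mathcal E_t+\frac Cb\sum_{t\le k}|r_t|^2.$$
The discrete Gronwall inequality gives
$$\mathcal E_{k+1}\le C(b\mu)^{-2}e^{C\mu N}\,\frac Nb\,\max_{t\le k}|r_t|^2.$$
To finish, use $|\eta_{k+1}|^2\le18\,\mathcal E_{k+1}/(b\mu)$, together with $b,\mu\ge1/N$ and $\mu N=\ell\vartheta$. ∎

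**Proof of Lemma 3.6.** Since $K,\vartheta\le m$, (2.3) gives $N\le5m^6e^\vartheta$. Also $\ell\vartheta+\log B\le m/K$. For large $K$, it follows that
$$2B\cdot CN^4e^{C\ell\vartheta}\le Cm^{24}e^{Cm/K}\le e^{m/2}.$$
Suppose that $|\eta_t|\le e^{-m/2}$ for all $t\le k$. Then (4.8) gives $|r_t|\le2Be^{-m}$ for $t\le k$, and Lemma 4.4 gives $|\eta_{k+1}|\le e^{-m/2}$. The lemma follows by induction. ∎

## 5. Comparison with Lower Bounds

Simchowitz, El Alaoui and Recht [22, Main Theorem] prove the following. Fix $p$ and $\Delta\in(0,1/2]$, and let $n$ exceed a certain polynomial in $p$ and $1/\Delta$. There is a distribution of symmetric matrices with relative gap at least $\Delta/3$ after the $p$ dominant eigenvalues. On it, every adaptive randomized algorithm needs $\Omega(p\log n/\sqrt\Delta)$ matrix-vector products to find a $p$-dimensional subspace that captures a fraction $1-\Delta/12$ of the sum of the top $p$ singular values.

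The dominant eigenvalues in their construction are positive. Theorem 3.7(ii), applied to the negated matrix, finds such a subspace with $pN$ products. For $n$ polynomial in $p$ and $1/\Delta$, this count is optimal up to a power of $\log n$.

Orthogonal iteration with common shifts, Chebyshev filters or momentum returns, after $d$ steps, the orthogonal QR factor of $\pi(A)X^{(0)}$ for a polynomial $\pi$ of degree $d$. Without a Rayleigh–Ritz step, no choice of $\pi$ matches Theorem 3.7.

**Proposition 5.1.** *Let $p=n$ be even, and let $A=\operatorname{diag}(1,\dots,n)/n$. Let $X^{(0)}$ be block diagonal with blocks $\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}$. Scheme (2.2) finds all scaled eigenvectors to accuracy $1/10$ in $O(\sqrt n\log^9n)$ iterations.*

*Suppose that $\pi(A)$ is invertible, and that for every $k$ the $k$-th column of the orthogonal QR factor of $\pi(A)X^{(0)}$ makes an angle of tangent at most $1/2$ with the line through $e_k$. Then $\deg\pi\ge n/(C\log n)$.*

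*Proof.* The first claim is Theorem 3.7(iii) with $\rho=1$, $\gamma=1/n$ and $\chi=1/\sqrt2$.

Column $2i-1$ of the orthogonal factor is parallel to $\pi(\lambda_{2i-1})e_{2i-1}+\pi(\lambda_{2i})e_{2i}$. Hence $|\pi(\lambda_{2i-1})|\ge2|\pi(\lambda_{2i})|$. Let $\zeta$ range over the roots of $\pi$, multiplied by $n$. Since
$$\log\Big|\frac{2i-1-\zeta}{2i-\zeta}\Big|\le\frac1{|2i-\zeta|},$$
we obtain $\sum_\zeta\min\{1,|2i-\zeta|^{-1}\}\ge\log2$ for each $i$. Sum over $i\le n/2$. Each root contributes at most $C\log n$, which proves the bound. ∎

TriOFM escapes this obstruction because its cubic term gives each column its own shift and its own deflation.

## Appendix A. Proof of Lemma 3.3

Each column satisfies
$$(\|x_k\|^2)'\le2\|x_k\|^2\big(1+\sigma-\|x_k\|^2\big).$$
Hence $\|x_k\|^2\le1+\sigma$, and the solution exists for all times. It has full rank, because $X=e^{-\tau\hat A}X^{(0)}M$ with $M$ invertible.

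Let $s_1\ge\dots\ge s_p>0$ be the eigenvalues of the Gram matrix $Q=X^\top X$. They are locally Lipschitz. At almost every time, the derivative of an eigenvalue $s$ equals $v^\top Q'v$ for a corresponding unit eigenvector $v$. Since $\operatorname{triu}Q+(\operatorname{triu}Q)^\top=Q+\operatorname{diag}Q$,
$$s'=-2(Xv)^\top\hat A(Xv)-s\big(s+v^\top\operatorname{diag}(Q)v\big).$$
The diagonal entries of $Q$ lie in $[s_p,1+\sigma]$. Therefore
$$s_p'\ge s_p(1-3\sigma-s_p),\qquad s_1'\le s_1(2+2\sigma-s_p-s_1).$$
The second inequality gives $s_1\le2+2\sigma$, so $\|X\|\le2$.

We have $s_p(0)\ge\chi^2\ge e^{-2L}$. The first inequality then gives
$$1/s_p\le(1-3\sigma)^{-1}+e^{2L-\tau/2}.$$
So $s_p\ge1-4\sigma$ once $\tau\ge4L+2\log(2/\sigma)$.

From that time on, $s_1'\le s_1(1+6\sigma-s_1)$. The positive part of $s_1-1-6\sigma$ is at most $2$ and decays at least like $e^{-\tau}$. After a further time $\log(2/\sigma)$, we have $s_1\le1+7\sigma$. Finally, $4L+3\log(2/\sigma)\le5L$ for $L\ge L_0$. ∎

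## Appendix B. Proof of Corollary 3.8

The matrix $M=U_k^\top G_k$ is a $k\times k$ standard Gaussian matrix. Let $h_i$ be the distance from its $i$-th column to the span of the others. Then $\|M^{-1}\|_F^2=\sum_ih_i^{-2}$, and each $h_i$ is the absolute value of a standard normal variable. Hence
$$\mathbb P(s_{\min}(M)\le s)\le\sum_i\mathbb P(h_i\le\sqrt k\,s)\le k^{3/2}s.$$
Take $s=\delta/(2p^{5/2})$ and sum over $k\le p$. The total failure probability is at most $\delta/2$.

By Markov's inequality, $\|G\|_F^2\le2np/\delta$ except with probability $\delta/2$. Outside these two events,
$$\chi\ge\frac{(\delta/2)^{3/2}}{p^3\sqrt n}\ge\Big(\frac{\delta}{2n}\Big)^4.\qquad∎$$
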